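\documentclass[12pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bpi}{\bm{\pi}}

\begin{document}
\title{On the Exact Order of the Probability of Joint Typicality of Permuted Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analysis of graph and database matching involves the probability that correlated i.i.d.\ sequences over finite alphabets remain jointly $\epsilon$-typical after they are permuted. Earlier work bounds this probability from above on the exponential scale. In this paper, the probability itself is estimated from both sides. For a pair of sequences of length $n$, with any fixed distribution and any fixed $\epsilon>0$, it is shown to be within a constant factor of a Chernoff bound corrected by a determinant, for all large $n$ and uniformly over all permutations. Under full support, the estimate is also uniform over $\epsilon\geq C/n$. For indecomposable distributions, the probability is found up to a factor $1+o(1)$. For $k$ sequences, the upper bound holds for every permutation vector, and it is tight up to a constant if the vector has bounded width or the source is weakly dependent. Lastly, for conditionally i.i.d.\ observations of a hidden source and balanced Bell profiles, a vector built from cyclic Latin squares is shown to be the worst case, up to a polynomial factor in general and a constant factor under full support. This gives the exact worst-case exponent for these sources and profiles, for every $k$.
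\end{abstract}

\section{Introduction}
A typicality decoder errs when a wrong candidate is jointly typical with the observation. In channel coding, the wrong candidate is independent of the observation, and the probability of this event is a multinomial sum. In graph matching \cite{SGE21,SSGE}, the wrong candidate is a permutation of the right one. The relevant quantity is then the probability that $(X^n,\pi(Y^n))$ is $\epsilon$-typical for $P_{XY}$, where the pairs $(X_i,Y_i)$ are independent and identically distributed (i.i.d.) according to $P_{XY}$.

Shirani, Garg and Erkip \cite[Theorem 1]{SGE20} showed that if $\pi$ has $\alpha n$ fixed points, this probability decays with exponent at least
\[
\tfrac14 D\big(P_{XY}\,\|\,(1-\alpha)P_XP_Y+\alpha P_{XY}\big),
\]
up to terms which vanish as $n\to\infty$ and $\epsilon\to0$. For $k$ sequences, they obtained a similar bound with coefficient $1/(k(k-1)b_k)$, where $b_k$ is the $k$th Bell number. In \cite{SGE21}, they raised $\frac14$ to $\frac13$ and gave a second exponent, which equals $\frac12I(X;Y)$ at $\alpha=0$. Generating functions which factor over the cycles of $\pi$ were used for related error events by Cullina and Kiyavash \cite{CK} and by Cullina, Mittal and Kiyavash \cite{CMK}. Together with standard large deviation theory, such functions give exponential rates. They leave a factor $e^{o(n)}$ undetermined.

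In this paper, we determine that factor. For pairs, we find the probability up to a constant which does not depend on $n$ or $\pi$, for every fixed distribution and $\epsilon$ and all large $n$ (Theorem \ref{th:1}). Hence no other bound can improve on ours by more than a constant in this setting. Under full support, $\epsilon$ may be as small as $C/n$, and the polynomial factor has a closed form (Corollary \ref{cor:1}). For indecomposable distributions, we obtain an asymptotic equality (Theorem \ref{th:2}). For collections, we prove the same upper bound in general, and a matching lower bound under bounded width or weak dependence (Theorem \ref{th:3}). We also characterize the permutation vectors for which the bound is exponentially tight for all sources (Proposition \ref{prop:2}). For any number of conditionally i.i.d.\ observations, we find the worst vector with a given balanced Bell profile (Theorem \ref{th:4}).

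Sharp large deviation estimates for a fixed increment law and a fixed set go back to Bahadur and Ranga Rao \cite{BR}, Ney \cite{Ney} and Iltis \cite{Iltis}. The difficulty here is uniformity. The law of the joint type changes with $\pi$, its covariance may be nearly singular, and the most likely typical type may lie on or near any face of the typical set. We deal with the faces by choosing the exponential tilt through a logarithmic barrier. This is related to the use of the analytic center and a determinant to estimate volumes of polytopes, due to Barvinok and Hartigan \cite{BH} and Barvinok and Rudelson \cite{BRu}. We deal with the covariance by conditioning and extracting Bernoulli variables, following ideas of Dobrushin and Tirozzi \cite{DT} and McDonald \cite{McD}.

Section \ref{sec:prelim} sets up the problem. Pairs are treated in Section \ref{sec:pair} and collections in Section \ref{sec:coll}. Section \ref{sec:con} concludes, and the proofs are in the appendices.

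\textit{Notation:} We write $[n]=\{1,\dots,n\}$, and $\mathcal S_n$ for the set of its permutations. For a vector $t$, $|t|$ is the Euclidean norm and $\osc(t)=\max_at_a-\min_at_a$. The standard basis vectors are $e_a$, and $\mathbf 1$ is the all-ones vector. The semidefinite order is $\preceq$. The relation $f\asymp g$ means $cg\le f\le Cg$ for positive constants $c,C$; for matrices it refers to $\preceq$.

\section{Preliminaries}
\label{sec:prelim}
Let $k\ge2$, and let $P$ be a distribution on $\mathcal Z=\mathcal X_1\times\dots\times\mathcal X_k$, where $2\le d=|\mathcal Z|<\infty$. Put $P_{\min}=\min_aP(a)$. We call $P$ \textit{positive} if $P_{\min}>0$. Let $Z_s=(X_{(1),s},\dots,X_{(k),s})$, $s\in[n]$, be i.i.d.\ with law $P$.

\begin{Definition}[\bf Permuted Collection]
For $\bpi=(\pi_1,\dots,\pi_k)\in\mathcal S_n^k$, the letter at \textit{position} $i$ is $\widetilde Z_i=(X_{(1),\pi_1(i)},\dots,X_{(k),\pi_k(i)})$. This position \textit{reads} the \textit{indices} $\pi_1(i),\dots,\pi_k(i)$. Two distinct indices are \textit{neighbors} if some position reads both. The count vector is $N=\sum_ie_{\widetilde Z_i}$.
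\end{Definition}

\begin{Definition}[\bf Probability of Joint Typicality]
Let $\mathcal T=\{x\in\mathbb R^{\mathcal Z}:\|x-nP\|_\infty\le n\epsilon\}$. The probability of joint typicality is $p(\bpi)=\PP(N\in\mathcal T)$.
\end{Definition}

This is the strong typicality used in \cite{SGE20}. The definition in \cite{SGE21} also forbids letters of probability zero; the two agree for positive $P$. Throughout the paper, we fix $\eta\in(0,1]$ and assume that
\begin{equation}\label{eq:A}
0<\epsilon\le1,\qquad \epsilon+P_{\min}\ge\eta,\qquad P(a)\ge\eta\ \text{ whenever }P(a)>0.
\end{equation}
Every $P$ and $\epsilon\in(0,1]$ satisfy \eqref{eq:A} for some $\eta$. If $P$ is positive, one $\eta$ serves for all $\epsilon$. \textit{Unless stated otherwise, constants depend only on $k$, $d$ and $\eta$.} Their values may change from line to line.

\begin{Definition}[\bf Tilted Measure]
For $\theta\in\mathbb R^{\mathcal Z}$, let $\Lambda(\theta)=\ln\EE e^{\ip\theta N}$, and let $\PP_\theta$ have density $e^{\ip\theta N-\Lambda(\theta)}$ with respect to $\PP$. Under $\PP_\theta$, the vector $N$ has mean $\mu_\theta=\nabla\Lambda(\theta)$ and covariance $\Sigma_\theta=\nabla^2\Lambda(\theta)$. We write $\Sigma=\Sigma_0$.
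\end{Definition}

\begin{Definition}[\bf Corrected Chernoff Bound]
Let $W_\theta$ be the diagonal matrix with entries $w_a(\theta)=\min\{1,|\theta_a|+\frac1{n\epsilon}\}$. Define
\begin{gather*}
G(\theta)=\Lambda(\theta)-n\ip\theta P+n\epsilon\|\theta\|_1,\\
\psi(\theta)=\frac{e^{G(\theta)}}{\sqrt{\det(I+W_\theta\Sigma W_\theta)}},\qquad
\Psi(\bpi)=\min_{\theta\in\mathbb R^{\mathcal Z}}\psi(\theta).
\end{gather*}
\end{Definition}
The ordinary Chernoff bound is $p(\bpi)\le e^{G(\theta)}$. Note that the correction uses only the covariance of $N$ under the original measure.

\section{Permutations of Pairs of Sequences}
\label{sec:pair}
Let $k=2$. Reordering the positions does not change $N$, so we take $\bpi=(\mathrm{id},\pi)$ and write $p(\pi)$ and $\Psi(\pi)$. The following routine computation expresses $\Psi(\pi)$ through the cycle lengths. Its first formula is the cycle factorization used in \cite{CK,CMK}.

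\begin{Proposition}\label{prop:1}
Let $\pi$ have $c_\ell$ cycles of length $\ell$, for $\ell\ge1$, and define the matrix $M_\theta(x,x')=\sum_ye^{\theta(x,y)}P(x',y)$. Then
\[
\Lambda(\theta)=\sum_{\ell}c_\ell\ln\operatorname{tr}M_\theta^\ell,\qquad
\Sigma=c_1\Sigma^{(1)}+2c_2\Sigma^{(2)}+(n-c_1-2c_2)\Sigma^{(3)},
\]
where $\ell\,\Sigma^{(\ell)}$ is the covariance of the count vector of one cycle of length $\ell$.
\end{Proposition}
\begin{proof}Appendix \ref{ap:prop1}.\end{proof}

Our main result is the following.

\begin{Theorem}\label{th:1}
Let $k=2$ and assume \eqref{eq:A}. There are $c,C>0$, depending only on $d$ and $\eta$, such that for $n\epsilon\ge C$ and every $\pi\in\mathcal S_n$,
\begin{equation}\label{eq:main}
c\,\Psi(\pi)\le p(\pi)\le C\,\Psi(\pi).
\end{equation}
The upper bound holds for all $n$.
\end{Theorem}
\begin{proof}Appendix \ref{ap:th1}.\end{proof}

For positive $P$, it suffices to minimize the convex function $G$. By the median of a vector we mean its middle entry in sorted order, or the average of the two middle entries if $d$ is even.

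\begin{Corollary}\label{cor:1}
Let $P$ be positive and $n\epsilon\ge C$. Then $G$ has a unique minimizer $\theta^*$ with median zero. If $a_0$ minimizes $|\theta^*_a|$, then
\begin{equation}\label{eq:explicit}
p(\pi)\asymp e^{G(\theta^*)}\prod_{a\ne a_0}\Big(1+\sqrt n\,|\theta^*_a|+\frac1{\epsilon\sqrt n}\Big)^{-1}.
\end{equation}
\end{Corollary}
\begin{proof}Appendix \ref{ap:cor1}.\end{proof}

\begin{Example}\label{ex:1}
Let $P(x,y)=(1+\rho xy)/4$ on $\{-1,1\}^2$, where $0<\rho<1$. Let $\alpha=c_1/n$ and $\tau=\max\{0,(1-\alpha)\rho-4\epsilon\}$. Appendix \ref{ap:cor1} shows that, for all $\pi$ and $C/n\le\epsilon\le1$,
\[
p(\pi)\asymp\Big(1+\tau\sqrt n+\frac1{\epsilon\sqrt n}\Big)^{-3}
\min_{t\ge0}\ e^{-n(\rho-4\epsilon)t}\prod_\ell\big(\cosh^\ell t+\rho^\ell\sinh^\ell t\big)^{c_\ell},
\]
with constants depending only on $\rho$. Thus, for fixed $\epsilon<\rho/4$, the polynomial factor passes from $n^{-3/2}$ to $1$ as $\alpha$ increases to $1-4\epsilon/\rho$. For such $\epsilon$ and a single cycle of length $n$,
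\[
p(\pi)\asymp n^{-3/2}\,2^{-n\left(1-h_2\left(\frac{1-\rho}2+2\epsilon\right)\right)},
\]
where $h_2$ is the binary entropy. As $\epsilon\to0$, this exponent tends to $I(X;Y)$. Theorem 1 of \cite{SGE20} gives a quarter of that value. The single-cycle lemma of \cite{SGE20} and Corollary 1 of \cite{SGE21} give a half.
\end{Example}

Next, we identify the constant. Call $P$ \textit{indecomposable} if the bipartite graph on $\mathcal X_1\sqcup\mathcal X_2$ with edges $\{(x,y):P(x,y)>0\}$ is connected. Since $\sum_aN_a=n$, one coordinate of $N$ is redundant. Let $\varphi_\theta$ be the Gaussian density with mean $\mu_\theta$ and covariance $\Sigma_\theta$ in the other $d-1$ coordinates.

\begin{Theorem}\label{th:2}
Let $k=2$, and assume \eqref{eq:A} and $n\epsilon\ge C$. Suppose that $P$ is positive, or that $P$ is indecomposable and $c_1\le(1-\epsilon/2)n$. Let $\theta$ minimize $\psi$. Then
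\[
p(\pi)=(1+o(1))\sum_{\nu}e^{\Lambda(\theta)-\ip\theta\nu}\varphi_\theta(\nu),
\]
where $\nu$ ranges over the integer points of $\mathcal T$ with sum $n$. The error tends to zero as $n\to\infty$, uniformly in $P$, $\epsilon$ and $\pi$.
\end{Theorem}
\begin{proof}Appendix \ref{ap:th2}.\end{proof}

\begin{Remark}
If $P$ is not positive, then $\epsilon\ge\eta$. If also $c_1>(1-\epsilon/2)n$, the law of large numbers on the fixed points gives $p(\pi)=1-o(1)$. So, for indecomposable $P$, the probability is known up to a factor $1+o(1)$ for every permutation.
\end{Remark}

\section{Permutations of Collections of Sequences}
\label{sec:coll}
For $k\ge3$, the neighbor graph need not be a union of cycles, and the lower bound requires a condition on the graph or on the source.

\begin{Definition}[\bf Width]
The width of $\bpi$ is the least integer $\omega\ge1$ for which the indices can be listed so that neighbors are at most $\omega$ places apart.
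\end{Definition}

Pairs have width at most $2$: list each cycle as $s,\pi(s),\pi^{-1}(s),\pi^2(s),\pi^{-2}(s),\dots$. The same order shows that cyclic shifts by delays in $[0,T]$, as in asynchronous communication, have width at most $2T$.

\begin{Theorem}\label{th:3}
Let $k\ge2$ and assume \eqref{eq:A}. Then $p(\bpi)\le C\,\Psi(\bpi)$ for every $n$ and $\bpi\in\mathcal S_n^k$. For $n\epsilon\ge C$, we also have $p(\bpi)\ge c\,\Psi(\bpi)$ in each of the following cases:
\\ i) $\bpi$ has width at most $\omega$. Here the constants also depend on $\omega$.
\\ ii) $\bpi$ is arbitrary, $P$ is positive, and $h=\ln(P/\prod_jP_{X_{(j)}})$ satisfies $\osc(h)\le\frac1{k(k-1)}$.
\\ In both cases, \eqref{eq:explicit} holds for $p(\bpi)$ if $P$ is positive.
\end{Theorem}
\begin{proof}Appendix \ref{ap:th3}.\end{proof}

\begin{Remark}
Finner's inequality \cite{Finner} states the following. Let the $f_i\ge0$ be functions of independent variables, and let $r_i\ge1$. If $\sum1/r_i\le1$ over the functions that read any one variable, then $\EE\prod_if_i\le\prod_i(\EE f_i^{r_i})^{1/r_i}$. Let $\overline P=\EE N/n$, which is the mixture appearing in \cite[Theorem 2]{SGE20}. Taking $r_i=k$ and using Jensen's inequality gives $\Lambda(\theta)\le\frac nk\ln\sum_a\overline P(a)e^{k\theta_a}$. By the minimax theorem,
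\[
\Psi(\bpi)\le\exp\Big(-\frac nk\min_{Q:\|Q-P\|_\infty\le\epsilon}D(Q\|\overline P)\Big).
\]
So Theorem \ref{th:3} contains a bound of the form given in \cite{SGE20}, with coefficient $1/k$. This comparison is the usual read-$k$ argument \cite{GLSS}, and we do not claim it as new.
\end{Remark}

On the exponential scale, the condition needed on the graph can be stated exactly.

\begin{Definition}[\bf Splittable Sequence]
A sequence $\bpi^{(n)}\in\mathcal S_n^k$ is splittable if, for every $\delta>0$ and all large $n$, the indices can be partitioned into classes of size at most $\delta n$ so that at most $\delta n$ positions read from more than one class.
\end{Definition}

\begin{Proposition}\label{prop:2}
The relation $\ln p(\bpi^{(n)})=\ln\Psi(\bpi^{(n)})+o(n)$ holds for every fixed choice of alphabets, $P$ and $\epsilon$ if and only if $\bpi^{(n)}$ is splittable.
\end{Proposition}
\begin{proof}Appendix \ref{ap:prop2}.\end{proof}

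In particular, the lower bound fails for some sources when the neighbor graphs are expanders. A union bound, however, needs only the largest probability in a class of vectors. We use the classes of Bell permutation vectors introduced in \cite{SGE20}.

\begin{Definition}[\bf Balanced Bell Profile]
Position $i$ corresponds to the partition of $[k]$ in which $j$ and $j'$ share a block exactly when $\pi_j(i)=\pi_{j'}(i)$. The Bell profile of $\bpi$ lists the number $m_{\mathcal P}$ of positions corresponding to each partition $\mathcal P$. It is \textit{balanced} if only partitions into blocks of equal size occur and, for all such partitions, $m_{\mathcal P}$ depends only on $|\mathcal P|$ and is a multiple of $|\mathcal P|$. We write $\alpha_r$ for the fraction of positions whose partition has $r$ blocks.
\end{Definition}

For instance, the profile is balanced if the permutations all agree at $m$ positions, are pairwise different at the others, and $k$ divides $n-m$.

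\begin{Definition}[\bf Latin Vector]
Given a balanced profile, divide $[n]$ into groups as follows. For each $\mathcal P=\{\mathcal D_1,\dots,\mathcal D_r\}$, take $m_{\mathcal P}/r$ groups of size $r$. Identify each of them with $\mathbb Z/r\mathbb Z$, and set $\pi^*_j(i)=i+l$ on it for $j\in\mathcal D_l$. The resulting vector $\bpi^*$, which has the given profile, is the Latin vector.
\end{Definition}

Suppose that the sequences are observations of one hidden source through independent copies of a channel $V$:
\begin{equation}\label{eq:hidden}
P(x_1,\dots,x_k)=\sum_uP_U(u)\prod_{j=1}^kV(x_j|u).
\end{equation}
Call $\theta$ \textit{symmetric} if it is invariant under reordering $x_1,\dots,x_k$. For such $\theta$, let $g_\theta(u^k)=\sum_{x^k}e^{\theta(x^k)}\prod_jV(x_j|u_j)$. For $r$ dividing $k$, let $g_{\theta,r}(u^r)$ be the value of $g_\theta$ when each of $u_1,\dots,u_r$ is repeated $k/r$ times. Let $U_1,U_2,\dots$ be i.i.d.\ with law $P_U$.

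\begin{Theorem}\label{th:4}
Assume \eqref{eq:A}, \eqref{eq:hidden} and $n\epsilon\ge C$. Let $p_{\max}$ be the maximum of $p(\bpi)$ over all vectors with a given balanced profile. Then
\[
c\,(1+n)^{-d}e^{-nE}\le p(\bpi^*)\le p_{\max}\le e^{-nE},
\]
where
\[
E=\max_{\theta\text{ symmetric}}\Big\{\ip\theta P-\epsilon\|\theta\|_1-\sum_{r\mid k}\frac{\alpha_r}r\ln\EE\big[g_{\theta,r}(U^r)^r\big]\Big\}.
\]
If $P$ is positive, then $p_{\max}\le C\,p(\bpi^*)$. In that case, the order of $p_{\max}$ is given by \eqref{eq:explicit}, evaluated for $\bpi^*$.
\end{Theorem}
\begin{proof}Appendix \ref{ap:th4}.\end{proof}

The groups of $\bpi^*$ play the role that complete bipartite graphs play in the theorems of Kahn \cite{Kahn} and Galvin and Tetali \cite{GT}. Our use of Finner's inequality follows the approach to such results taken by Lubetzky and Zhao \cite{LZ}.

\section{Conclusion}
\label{sec:con}
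For a fixed source and tolerance, we have found the probability of joint typicality of a permuted pair up to a constant factor, uniformly over permutations, and up to a factor $1+o(1)$ if the source is indecomposable. The constant-factor estimate extends to collections under bounded width or weak dependence. For conditionally i.i.d.\ sources and balanced profiles, Latin vectors attain the worst-case exponent. We have not optimized the constants. They depend on the smallest nonzero value of $P$, and also on $\epsilon$ when $P$ has zeros. Sparse graph models, in which entries of $P$ vanish with $n$, are therefore not covered.

\appendices
\section{Proof of Proposition \ref{prop:1}}
\label{ap:prop1}
Different cycles contribute independent terms to $N$. On a cycle of length $\ell$, with indices taken modulo $\ell$, summing over the $y$'s gives
\[
\EE\prod_{i=1}^\ell e^{\theta(X_i,Y_{i+1})}=\sum_{x^\ell}\prod_{i=1}^\ell M_\theta(x_i,x_{i+1})=\operatorname{tr}M_\theta^\ell .
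\]
For $\ell\ge3$, the term $e_{(X_i,Y_{i+1})}$ is independent of each other term except the two adjacent ones. Its joint law with either of those does not depend on $\ell$. Hence $\Sigma^{(\ell)}=\Sigma^{(3)}$.

\section{Proof of Theorem \ref{th:1}}
\label{ap:th1}
We argue for general $k$, and use $k=2$ only in the last paragraph. Let $\mathcal Z_+$ be the support of $P$, and put $B=2(d+\ln(1/\eta))/\eta\ge4$. Below, $W$ denotes a diagonal matrix with entries $w_a\in(0,1]$. Expansion in principal minors shows that $\det(I+W\Sigma W)$ is nondecreasing in each $w_a$. By Hadamard's inequality, it lies between $1$ and $(1+n)^{2d}$.

Let $a$ maximize $\theta_a$ over $\mathcal Z_+$. With probability at least $\eta^n$, all $Z_s$ equal $a$, and then $N=ne_a$. Therefore
\begin{equation}\label{eq:coerc}
\Lambda(\theta)-n\ip\theta P\ge n\ln\eta+nP_{\min}\osc(\theta).
\end{equation}
So $G$ and $\psi$ tend to infinity with $|\theta|$ and attain their minima. Since $\|\theta\|_1\ge\osc(\theta)$,
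\begin{equation}\label{eq:large}
\osc(\theta)\ge B/2\quad\Longrightarrow\quad G(\theta)\ge dn\ \text{ and }\ \psi(\theta)>1.
\end{equation}
As $G(0)=0$ and $\psi(0)\le1$, all minimizers of $G$ or $\psi$ have $\osc(\theta)<B/2$.

Each index is read by at most $k$ positions. Hence, if $\osc(\theta)\le B$,
\begin{equation}\label{eq:beta}
\PP_\theta\big(Z_s=a\mid Z_{s'},\,s'\ne s\big)\ge\beta:=\eta e^{-kB},\qquad a\in\mathcal Z_+ .
\end{equation}
By averaging, the same bound holds given any subset of the other variables.

\subsection{A binomial decomposition}
A \textit{move} at $s$ is a nonzero difference between the count vectors of two elements of $\mathcal Z_+^n$ which differ only at $s$. All moves belong to the finite set $\mathcal V=\{v\in\mathbb Z^{\mathcal Z}:0<\|v\|_1\le2k,\ \sum_av_a=0\}$. Let $n_v$ be the number of indices at which $v$ is a move, and put
\[
\Gamma=\sum_{v\in\mathcal V}n_v\,vv^\top .
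\]
Let $\delta_s(t)$ be the largest value of $|\ip tv|$ over the moves at $s$, or zero if there are none. Then $\sum_s\delta_s(t)^2\le t^\top\Gamma t$.

\begin{Lemma}\label{lem:dec}
There is a constant $\gamma\in(0,1)$ with the following property. If $\osc(\theta)\le B$, then on an extension of the space of $\PP_\theta$ there is a $\sigma$-field $\mathcal F$ such that
\[
N=N^0+\sum_{v\in\mathcal V}H_v\,v .
\]
Here $N^0$ is $\mathcal F$-measurable. Given $\mathcal F$, the $H_v$ are independent with laws $\mathrm{Bin}(L_v,\frac12)$. The $L_v$ are $\mathcal F$-measurable and independent, with laws $\mathrm{Bin}(\lfloor\gamma n_v\rfloor,\gamma)$.
\end{Lemma}
\begin{proof}
Take $\gamma=\min\{\beta^{k^2},(k^6|\mathcal V|)^{-1}\}$. For each $v$, we select $\lfloor\gamma n_v\rfloor$ indices at which $v$ is a move, so that all selected indices are at mutual distance at least $4$ in the neighbor graph. This can be done greedily, in increasing order of $n_v$. Indeed, whenever an index is needed for $v$, fewer than $|\mathcal V|\gamma n_v$ have been selected, and each excludes at most $k^6$ indices.

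The \textit{block} of a selected index consists of that index and its neighbors, and has at most $k^2$ elements. The blocks are disjoint, and no position reads from two of them. Condition on the variables outside the blocks. The blocks are then independent, and $N$ is a constant plus a sum of functions of single blocks.

A block selected for $v$ has two configurations whose contributions differ by $v$, whatever the outside variables are. By \eqref{eq:beta}, each has conditional probability at least $\gamma$. So the block can be sampled by first tossing a coin with success probability $\gamma$. On success, one of the two configurations is chosen uniformly. On failure, the block is drawn from the residual law. Let $\mathcal F$ record the outside variables, the coins, and the blocks whose coins failed. Let $L_v$ count the successes among the blocks selected for $v$.
\end{proof}

We record some consequences, valid for $\osc(\theta)\le B$. Since $1-|\cos x|\ge\frac12\sin^2x$,
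\begin{equation}\label{eq:fourier}
\big|\EE_\theta e^{\mathrm i\ip tN}\big|
\le\prod_v\Big(1-\gamma+\gamma\Big|\cos\frac{\ip tv}2\Big|\Big)^{\lfloor\gamma n_v\rfloor}
\le C\exp\Big(-c\sum_vn_v\sin^2\frac{\ip tv}2\Big).
\end{equation}
Also,
\begin{equation}\label{eq:covlow}
\Sigma_\theta\succeq\EE_\theta\operatorname{Cov}_\theta(N\mid\mathcal F)=\frac\gamma4\sum_v\lfloor\gamma n_v\rfloor vv^\top\succeq c\,\Gamma-CI .
\end{equation}
The Efron--Stein inequality gives $\Sigma\preceq\Gamma$. Since $W^{-2}\succeq I$, it follows that $W^{-2}+\Sigma\asymp W^{-2}+\Gamma$. Hence
\begin{equation}\label{eq:det}
\det(I+W\Sigma W)\asymp\det(I+W\Gamma W).
\end{equation}

\subsection{Probabilities of boxes}
\begin{Lemma}\label{lem:box}
Let $\osc(\theta)\le B$.
\\ i) For every $x$, we have $\PP_\theta(\|W(N-x)\|_\infty\le1)\le C\det(I+W\Sigma W)^{-1/2}$.
\\ ii) For each $A\ge1$ there are $w_0,c\in(0,1]$, depending also on $A$, such that if $\Sigma_\theta\preceq A\Gamma$ and all $w_a\le w_0$, then $\PP_\theta(\|W(N-\mu_\theta)\|_\infty\le1)\ge c\det(I+W\Sigma W)^{-1/2}$.
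\end{Lemma}
\begin{proof}
By \eqref{eq:det}, we may replace $\Sigma$ by $\Gamma$ in the determinants.

i) The Fej\'er kernel $y\mapsto\int_{\|u\|_\infty\le1/k}\prod_a(1-k|u_a|)\,e^{\mathrm i\ip uy}du$ is nonnegative, and is at least $c$ when $\|y\|_\infty\le1$. So the probability is at most
\[
C\int_{\|u\|_\infty\le1/k}\big|\EE_\theta e^{\mathrm i\ip{Wu}N}\big|\,du .
\]
In this range, $|\ip{Wu}v|\le2$ and $|u|$ is bounded. By \eqref{eq:fourier}, the integrand is at most $C\exp(-c\,u^\top(I+W\Gamma W)u)$. Integrating over $\mathbb R^d$ proves the claim.

ii) Let $T$ be the matrix with columns $\sqrt{n_v}\,v$, so that $\Gamma=TT^\top$. The vector $J=\mu_\theta-\EE_\theta[N\mid\mathcal F]$ has mean zero and covariance at most $ATT^\top$. Hence it lies in the range of $T$ almost surely. Put $u=T^+J$, where $T^+$ is the pseudoinverse. Then $J=Tu$ and $\EE_\theta|u|^2\le Ad$. So $|u|\le K:=2\sqrt{Ad}$ with probability at least $3/4$.

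Call $v$ \textit{frequent} if $n_v\ge n_0$. We take the constant $n_0$ large enough for two properties to hold. First, by Chebyshev's inequality, with probability at least $3/4$ all frequent $v$ have $L_v\ge\gamma^2n_v/2$. Second, by Stirling's formula, if $v$ is frequent and $\gamma^2n_v/2\le L\le n_v$, then $\mathrm{Bin}(L,\frac12)$ gives mass at least $c/\sqrt{n_v}$ to each integer within $(K+2)\sqrt{n_v}$ of $L/2$.

With probability at least $1/2$, the bounds on $|u|$ and on the $L_v$ both hold. Condition on such an outcome of $\mathcal F$. We have
\[
N-\mu_\theta=\sum_v\big(H_v-L_v/2-u_v\sqrt{n_v}\big)v .
\]
For frequent $v$, take independent $\xi_v$ uniform on $[-\frac12,\frac12]$, and set
\[
y_v=(H_v+\xi_v-L_v/2)/\sqrt{n_v}-u_v .
\]
The vector $y$ has conditional density at least $c$ on the cube $\|y\|_\infty\le1$. Let $T_1$ consist of the frequent columns of $T$. The infrequent terms and the $\xi_v$ are bounded, so $\|N-\mu_\theta-T_1y\|_\infty\le C_1$ for a constant $C_1\ge1$.

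Take $w_0=1/(2C_1)$. If no $v$ is frequent, the desired event is now certain. Otherwise, it occurs whenever $|y|^2+|WT_1y|^2\le1/4$. This ellipsoid lies in the cube, and its volume is at least
\[
c\det(I+T_1^\top W^2T_1)^{-1/2}=c\det(I+WT_1T_1^\top W)^{-1/2}\ge c\det(I+W\Gamma W)^{-1/2}.\qedhere
\]
\end{proof}

The next lemma verifies the covariance hypothesis by a standard coupling argument (cf.\ \cite{CCKR}).

\begin{Lemma}\label{lem:width}
If $\bpi$ has width at most $\omega$ and $\osc(\theta)\le B$, then $\Sigma_\theta\preceq\omega^2\beta^{-2\omega}\,\Gamma$.
\end{Lemma}
\begin{proof}
List the indices as in the definition of width. Under $\PP_\theta$, the sequence $Z^n$ is an inhomogeneous Markov chain of order $\omega$. By \eqref{eq:beta}, its transition probabilities are at least $\beta$.

Take two histories up to time $s$ which differ only at $s$, and couple their continuations maximally at each step. Each step agrees with conditional probability at least $\beta$. After $\omega$ consecutive agreements, the continuations agree forever. So they differ at time $s+j$ with probability at most $q_j=(1-\beta^\omega)^{\lfloor j/\omega\rfloor}$.

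It follows that the $s$th increment of the Doob martingale of $\ip tN$ is bounded in absolute value by $\sum_{j\ge0}q_j\delta_{s+j}(t)$. Summing the squares and using the Cauchy--Schwarz inequality,
\[
t^\top\Sigma_\theta t\le\Big(\sum_jq_j\Big)^2\sum_s\delta_s(t)^2\le\omega^2\beta^{-2\omega}\,t^\top\Gamma t.\qedhere
\]
\end{proof}

\subsection{Choice of the tilt}
A nonzero minimizer of $G$ places $\mu_\theta$ on the boundary of $\mathcal T$. To apply Lemma \ref{lem:box}, we move the mean into the interior.

\begin{Lemma}\label{lem:barrier}
Let $0<\lambda\le n\epsilon$. The function
\[
F(\theta)=G(\theta)-\lambda\sum_a\ln\big(1+n\epsilon|\theta_a|/\lambda\big)
\]
is convex, continuously differentiable, and tends to infinity with $|\theta|$. Let $\theta$ be any minimizer, and put $\sigma_a=(\frac1{n\epsilon}+\frac{|\theta_a|}\lambda)^{-1}$. Then $\|\theta\|_\infty\le\osc(\theta)\le B$ and $\sigma_a\ge\lambda/(1+B)$. Moreover, if $|x_a-\mu_{\theta,a}|\le\sigma_a$ for all $a$, then
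\[
x\in\mathcal T\qquad\text{and}\qquad\Lambda(\theta)-\ip\theta x\ge G(\theta)-2d\lambda .
\]
\end{Lemma}
\begin{proof}
Write $R=n\epsilon$. The function $R|t|-\lambda\ln(1+R|t|/\lambda)$ is at least $R|t|/2-\lambda$. Its derivative $\sgn(t)\big(R-(\frac1R+\frac{|t|}\lambda)^{-1}\big)$ is continuous and increasing. With \eqref{eq:coerc}, this proves the first assertion. Since $\lambda\le n$, a minimizer satisfies
\[
0=F(0)\ge F(\theta)\ge n\big(\ln\eta+\tfrac\eta2\osc(\theta)-d\big).
\]
So $\osc(\theta)\le B$. The equation $\nabla F(\theta)=0$ reads
\[
\mu_{\theta,a}=nP(a)-\sgn(\theta_a)(R-\sigma_a).
\]
The entries of $\mu_\theta$ sum to $n$, so the $\theta_a$ are neither all positive nor all negative. Hence $\|\theta\|_\infty\le\osc(\theta)$, and $1/\sigma_a\le(1+B)/\lambda$. For $x$ as in the statement, the same equation gives $|x_a-nP(a)|\le R$ and
\[
\ip\theta x\le n\ip\theta P-R\|\theta\|_1+2\sum_a|\theta_a|\sigma_a .
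\]
Finally, $|\theta_a|\sigma_a\le\lambda$.
\end{proof}

\subsection{Completion of the proof}
\textit{Upper bound.} We show that $p(\bpi)\le C\psi(\theta)$ for every $\theta$. By \eqref{eq:large}, we may assume $\osc(\theta)\le B$. Let $x_a=nP(a)-n\epsilon\sgn(\theta_a)$. For $\nu\in\mathcal T$, we have $\theta_a(\nu_a-x_a)=|\theta_a||\nu_a-x_a|$ and $|\nu_a-x_a|\le2n\epsilon$. Thus
\begin{equation}\label{eq:weight}
\Lambda(\theta)-\ip\theta\nu\le G(\theta)+2d-\|W_\theta(\nu-x)\|_1 .
\end{equation}
Changing measure and covering $\mathbb R^d$ by cubes,
\[
p(\bpi)\le e^{G(\theta)+3d}\sum_{j\in\mathbb Z^d}e^{-\|j\|_1}\,\PP_\theta\big(\|W_\theta(N-x)-j\|_\infty\le1\big)\le C\psi(\theta),
\]
where the last step is Lemma \ref{lem:box} i).

\textit{Lower bound.} Suppose that, for some $A\ge1$,
\begin{equation}\label{eq:V}
\Sigma_\theta\preceq A\Gamma\quad\text{whenever }\osc(\theta)\le B .
\end{equation}
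Take $w_0$ from Lemma \ref{lem:box} ii), put $\lambda=(1+B)/w_0$, and assume $n\epsilon\ge\lambda$. Let $\theta$ be any minimizer of $F$. Since $\lambda\ge1$, Lemma \ref{lem:barrier} gives $1/\sigma_a\le\min\{w_0,w_a(\theta)\}$. Apply Lemma \ref{lem:box} ii) with $W=\operatorname{diag}(1/\sigma_a)$. By Lemma \ref{lem:barrier} and the monotonicity of the determinant,
\begin{equation}\label{eq:lower}
p(\bpi)\ge e^{G(\theta)-2d\lambda}\,\PP_\theta\big(\|W(N-\mu_\theta)\|_\infty\le1\big)\ge c\,\psi(\theta)\ge c\,\Psi(\bpi).
\end{equation}

For $k=2$, the width is at most $2$, so Lemma \ref{lem:width} gives \eqref{eq:V} with a constant $A$. This proves the theorem.

\section{Proof of Corollary \ref{cor:1} and Example \ref{ex:1}}
\label{ap:cor1}
We estimate $\Psi$ for positive $P$ and any $k$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/d$, so that $t^\top\Pi t\asymp\osc(t)^2$. Moves have sum zero, so $\Gamma\preceq Cn\Pi$.

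Conversely, since $P$ is positive, the letter at one position can be changed arbitrarily while all other letters are kept. This alters $Z_s$ only at the indices read by that position. So the sum of $\delta_s(t)$ over those indices is at least $\osc(t)$. Squaring and summing over positions gives $n\osc(t)^2\le k^2t^\top\Gamma t$. Thus
\begin{equation}\label{eq:Pi}
\Gamma\asymp n\Pi .
\end{equation}
A principal minor of $\Pi$ of order $j$ equals $1-j/d$. So \eqref{eq:Pi} and \eqref{eq:det} imply
\begin{equation}\label{eq:prod}
\sqrt{\det(I+W\Sigma W)}\asymp\max_{a'}\prod_{a\ne a'}(1+\sqrt n\,w_a).
\end{equation}

Adding a multiple of $\mathbf 1$ to $\theta$ changes only the last term of $G$. If $\theta'$ has median zero, the function $z\mapsto\|\theta'+z\mathbf 1\|_1$ is constant for $|z|\le\min_a|\theta'_a|$, and grows at rate at least one outside this interval. Hence $G$ has a minimizer $\theta^*$ with median zero, and
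\[
G(\theta'+z\mathbf 1)\ge G(\theta')+n\epsilon y,\qquad y:=\max\{0,|z|-\min_a|\theta'_a|\}.
\]
By \eqref{eq:covlow}, \eqref{eq:Pi} and $\Sigma_\theta\mathbf 1=0$, we have $\Sigma_\theta\succeq cn\Pi$ when $\osc(\theta)\le B$ and $n\ge C$. The difference of two vectors with median zero cannot have only positive or only negative entries. So $x:=\|\theta'-\theta^*\|_\infty\le\osc(\theta'-\theta^*)$. If $\osc(\theta')\le B$, strong convexity therefore gives $G(\theta')\ge G(\theta^*)+cnx^2$. In particular, $\theta^*$ is unique.

Write a minimizer of $\psi$ as $\theta=\theta'+z\mathbf 1$, with $\theta'$ of median zero. Then $|\theta_a|\le2|\theta'_a|+y\le2|\theta_a^*|+2x+y$. Since $\theta^*$ is bounded and $n\epsilon\ge1$, we have $w_a(\theta^*)\asymp|\theta_a^*|+\frac1{n\epsilon}$. Hence
\[
1+\sqrt n\,w_a(\theta)\le C\big(1+\sqrt n\,w_a(\theta^*)\big)\big(1+\sqrt n\,x+n\epsilon y\big).
\]
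By \eqref{eq:prod},
\[
\psi(\theta^*)\ge\Psi\ge c\,\psi(\theta^*)\,\frac{e^{cnx^2+n\epsilon y}}{(1+\sqrt n\,x+n\epsilon y)^{d-1}}\ge c'\psi(\theta^*).
\]
Theorem \ref{th:1} and \eqref{eq:prod} now give \eqref{eq:explicit}.

In Example \ref{ex:1}, $G$ is invariant under $(x,y)\mapsto(-x,-y)$. It is also invariant under $(x,y)\mapsto(y,x)$, because $\pi$ and $\pi^{-1}$ have the same cycle lengths. By uniqueness and the median condition, $\theta^*(x,y)=t^*xy$ for some $t^*$. For $\theta(x,y)=txy$, the matrix $M_\theta$ has eigenvalues $\cosh t$ and $\rho\sinh t$. So
\[
G=\sum_\ell c_\ell\ln(\cosh^\ell t+\rho^\ell\sinh^\ell t)-n\rho t+4n\epsilon|t| .
\]
At $t=0$, the left derivative is negative and the right derivative is $-n((1-\alpha)\rho-4\epsilon)$. On $(0,B/2]$, the second derivative is of order $n$, by Lemma \ref{lem:width} and the bound $\Sigma_\theta\succeq cn\Pi$. Hence $t^*\asymp\tau$, and \eqref{eq:explicit} gives the first formula. For a single cycle, the product lies between $\cosh^nt$ and $2\cosh^nt$, and minimizing over $t$ gives the second.

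\section{Proof of Theorem \ref{th:2}}
\label{ap:th2}
For each index $s$, join two letters $a,a'$ if $e_a-e_{a'}$ is a move at $s$. We claim that this graph on $\mathcal Z$ is connected for at least $\eta n/2$ indices.

Suppose that $\pi(s)\ne s$. Changing $Z_s$ from $(x,y)$ to $(x,y')$ within $\mathcal Z_+$ gives the move $e_{(x_0,y')}-e_{(x_0,y)}$, where $x_0=X_{\pi^{-1}(s)}$ is arbitrary. Changing the first coordinate similarly gives $e_{(x',y_0)}-e_{(x,y_0)}$ for arbitrary $y_0$. Since $P$ is indecomposable, these moves connect every row and every column of $\mathcal Z$. If $P$ is not positive, there are at least $\epsilon n/2\ge\eta n/2$ such indices. If $P$ is positive, the graph at each fixed point is complete. This proves the claim.

Let $t$ vanish at the redundant coordinate, and let it lie in the period cube of the characteristic function centered at the origin. Applying $|\sin(x+y)|\le|\sin x|+|\sin y|$ along paths in these graphs gives
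\[
\sum_vn_v\sin^2(\ip tv/2)\ge cn|t|^2 .
\]
Letting $t\to0$ shows that \eqref{eq:Pi} holds, and hence so does \eqref{eq:prod}. Let $\osc(\vartheta)\le B$ and let $n$ be large. By \eqref{eq:covlow} and Lemma \ref{lem:width}, $\Sigma_\vartheta\asymp n\Pi$. By \eqref{eq:fourier} and Fourier inversion,
\begin{equation}\label{eq:point}
\big|\EE_\vartheta e^{\mathrm i\ip tN}\big|\le Ce^{-cn|t|^2},\qquad \max_\nu\PP_\vartheta(N=\nu)\le Cn^{-(d-1)/2}.
\end{equation}

We use Dobrushin's central limit theorem in the form proved in \cite[Section 2.2.5]{DS}. Consider a triangular array of Markov chains, with state spaces of bounded size and transition probabilities bounded below. Then a sum of uniformly bounded functions of two consecutive states, centered and normalized, is asymptotically standard normal if its variance tends to infinity.

List the indices with width at most $2$ and group them in consecutive pairs, adding an independent dummy variable if $n$ is odd. By \eqref{eq:beta}, the theorem applies under $\PP_\theta$ to every nonzero linear form in the $d-1$ retained coordinates of $N$. Any sequence of instances $(P,\epsilon,\pi)$ with $n\to\infty$ has a subsequence along which $\Sigma_\theta/n$ converges. Along it, the characteristic function of $(N-\mu_\theta)/\sqrt n$ converges pointwise to the Gaussian one. Fourier inversion, with domination from \eqref{eq:point}, then gives
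\begin{equation}\label{eq:llt}
\sup_\nu\big|\PP_\theta(N=\nu)-\varphi_\theta(\nu)\big|=o(n^{-(d-1)/2}),
\end{equation}
where $\nu$ ranges over integer vectors with sum $n$. Since the sequence was arbitrary, \eqref{eq:llt} is uniform.

We also need a tail bound. Let $u$ have length $n^{-1/2}$ and the direction of $\nu-\mu_\theta$. Since $\osc(\theta)<B/2$, we have $\osc(\theta+u)\le B$. So $\Lambda(\theta+u)-\Lambda(\theta)\le\ip u{\mu_\theta}+C$, and by \eqref{eq:point},
\[
\PP_\theta(N=\nu)=\PP_{\theta+u}(N=\nu)\,e^{\Lambda(\theta+u)-\Lambda(\theta)-\ip u\nu}\le Cn^{-(d-1)/2}e^{-|\nu-\mu_\theta|/\sqrt n}.
\]
The density $\varphi_\theta$ satisfies the same bound. Taking the geometric mean with \eqref{eq:llt},
\[
\big|\PP_\theta(N=\nu)-\varphi_\theta(\nu)\big|\le o(1)\,n^{-(d-1)/2}e^{-|\nu-\mu_\theta|/(2\sqrt n)}.
\]

Multiply this by $e^{\Lambda(\theta)-\ip\theta\nu}$, use \eqref{eq:weight}, and sum over $\nu\in\mathcal T$. Parametrize $\nu$ by its coordinates other than the maximizer $a'$ in \eqref{eq:prod}. The sum over coordinate $a$ contributes at most $C\min\{\sqrt n,1/w_a(\theta)\}$. So $p(\pi)$ differs from the sum in the theorem by at most
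\[
o(1)\,e^{G(\theta)}\prod_{a\ne a'}\big(1+\sqrt n\,w_a(\theta)\big)^{-1}=o(\Psi(\pi)).
\]
By Theorem \ref{th:1}, this is $o(p(\pi))$.

\section{Proof of Theorem \ref{th:3}}
\label{ap:th3}
The upper bound in Appendix \ref{ap:th1} and the estimate of $\Psi$ in Appendix \ref{ap:cor1} were proved for all $k$. It remains to verify \eqref{eq:V}. In case i), this is Lemma \ref{lem:width}.

In case ii), we use the following consequence of F\"ollmer's covariance estimate \cite{Fol}. For a positive law on $\mathcal Z^n$, let $K_{ii'}$ be the largest change, in total variation, of the conditional law of coordinate $i$ given the others when only coordinate $i'$ is altered. Suppose that all row and column sums of $K$ are at most $\kappa<1$. Then a function which changes by at most $\delta$ when one coordinate is altered has variance at most $n\delta^2/(1-\kappa)$.

We apply this to $\widetilde Z^n$, which is a bijective function of $Z^n$. Its law under $\PP_\theta$ is proportional to
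\[
\prod_i\Big(e^{\theta(\widetilde Z_i)}\prod_jP_{X_{(j)}}(\widetilde Z_{i,j})\Big)\prod_se^{h(Z_s)} .
\]
The first product does not couple different positions. The term $h(Z_s)$ depends only on the positions which read $s$. Suppose that $i$ and $i'$ read $r$ common indices. Altering $\widetilde Z_{i'}$ then changes the conditional log-probabilities at $i$ by a function with oscillation at most $2r\osc(h)$.

Two laws whose log-ratio has oscillation $x$ are within $x/4$ in total variation (cf.\ \cite{Simon}). So $K_{ii'}\le r\osc(h)/2$, and all row and column sums are at most $k(k-1)\osc(h)/2\le1/2$. Hence $t^\top\Sigma_\theta t\le2n\osc(t)^2$. Together with \eqref{eq:Pi}, this gives \eqref{eq:V}.

\section{Proof of Proposition \ref{prop:2}}
\label{ap:prop2}
Suppose that the sequence is splittable. By Theorem \ref{th:3}, only the lower bound is needed. Fix $P$ and $\epsilon$, choose $\eta\le\epsilon$ in \eqref{eq:A}, and take the partition for a small $\delta$. Define $N'$ by replacing $e_{\widetilde Z_i}$ with $P$ at each position which reads from more than one class. Then $\|N-N'\|_\infty\le\delta n$. Primes will denote quantities defined from $N'$.

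The entries of $N'$ sum to $n$, and constant configurations give $\Lambda'(\theta)-n\ip\theta P\ge n\ln\eta$. Since $\epsilon\ge\eta$, the proof of Lemma \ref{lem:barrier} needs nothing more. Apply it to $N'$ with $\lambda=\delta^{1/3}n$, obtaining $\theta$ and $\sigma_a\ge\delta^{1/3}n/(1+B)$.

Under $\PP'_\theta$, the classes are independent. The number of positions which read only from a given class is at most its size. So each $N'_a$ has variance at most $\delta n^2$. For small $\delta$, Chebyshev's inequality shows that, with probability at least $1/2$, we have $|N'_a-\mu'_{\theta,a}|\le\sigma_a/2$ for all $a$. Also $\delta n\le\sigma_a/2$, so $N\in\mathcal T$ on this event. Since $|G'(\theta)-G(\theta)|\le dB\delta n$,
\[
p(\bpi^{(n)})\ge\tfrac12e^{G'(\theta)-2d\lambda}\ge\tfrac12e^{-C\delta^{1/3}n}\,\Psi(\bpi^{(n)}).
\]
Letting $\delta\to0$ proves the relation.

Conversely, let all $k$ sequences be equal and uniform on $q$ letters. Since $\Psi>0$, the relation implies that a typical realization exists for all large $n$. Partition the indices according to their letters in this realization. Each class has size at most $n(1/q+q^{k-1}\epsilon)$. A position which reads from two classes carries a letter of probability zero, so there are at most $q^k\epsilon n$ such positions. Taking $q$ large and then $\epsilon$ small shows that the sequence is splittable.

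\section{Proof of Theorem \ref{th:4}}
\label{ap:th4}
Let $\bpi$ have the given profile, and let $\theta$ be symmetric. Subscripts will indicate the permutation vector. Let $U_s$ be the hidden variable at index $s$. Given $U^n$, the variables $X_{(j),s}$ are independent, and each appears at exactly one position. Hence
\[
e^{\Lambda_{\bpi}(\theta)}=\EE\prod_ig_\theta(U_{\pi_1(i)},\dots,U_{\pi_k(i)}).
\]
Let $r_i$ be the number of blocks in the partition of position $i$. Each index $s$ equals $\pi_j(i)$ for exactly $k$ pairs $(i,j)$, and a position $i$ which reads $s$ accounts for $k/r_i$ of them. So $\sum1/r_i=1$ over these positions. Finner's inequality gives
\begin{equation}\label{eq:finner}
\Lambda_{\bpi}(\theta)\le n\sum_{r\mid k}\frac{\alpha_r}r\ln\EE\big[g_{\theta,r}(U^r)^r\big]=\Lambda_{\bpi^*}(\theta).
\end{equation}
The equality holds because the groups of $\bpi^*$ are independent and, by symmetry of $g_\theta$, the $r$ factors in a group coincide. The Chernoff bound now gives $p_{\max}\le e^{-nE}$.

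Next, we show that the function $F$ of Lemma \ref{lem:barrier}, formed for $\bpi^*$, has a symmetric minimizer. Let position $i$ of $\bpi^*$ correspond to $\{\mathcal D_1,\dots,\mathcal D_r\}$. For symmetric $\theta$,
\[
\PP_\theta(\widetilde Z_i=x^k)=\frac{e^{\theta(x^k)}\,\EE\big[g_{\theta,r}(U^r)^{r-1}\prod_{l=1}^r\prod_{j\in\mathcal D_l}V(x_j|U_l)\big]}{\EE\big[g_{\theta,r}(U^r)^r\big]} .
\]
This does not depend on the order of the blocks. Reordering $x^k$ has the same effect as replacing the partition by another one with $r$ equal blocks. In a balanced profile, all such partitions occur equally often. So $\mu_\theta$ is symmetric, and therefore $\nabla F(\theta)$ is symmetric. At a minimizer of $F$ over the symmetric vectors, the gradient is also orthogonal to all symmetric vectors, so it vanishes. By convexity, this point $\theta$ is a global minimizer.

The vector $\bpi^*$ has width at most $k$. So Lemma \ref{lem:width} and \eqref{eq:lower}, applied at this symmetric minimizer, give
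\[
p(\bpi^*)\ge c\,\psi_{\bpi^*}(\theta)\ge c\,(1+n)^{-d}e^{-nE}.
\]
If $P$ is positive, \eqref{eq:prod} shows that the determinants for $\bpi$ and $\bpi^*$ at the same $\theta$ agree up to a constant factor. By Theorem \ref{th:3} and \eqref{eq:finner},
\[
p(\bpi)\le C\psi_{\bpi}(\theta)\le C'\psi_{\bpi^*}(\theta)\le C''p(\bpi^*).
\]
The last assertion follows from Theorem \ref{th:3} i), applied to $\bpi^*$.

\end{document}
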